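# TWO-STAGE STOCHASTIC VARIATIONAL INEQUALITIES FOR SUBGAME-PERFECT COURNOT-NASH EQUILIBRIUM: A SHARP APPROXIMATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A production and supply game among $J$ agents under uncertainty is studied in the case where production is observed before supply is chosen. The game may have no pure subgame-perfect equilibrium, and at the solution of the usual two-stage stochastic variational inequality (SVI) a deviating agent can multiply its profit by about $J/4$. We construct a monotone two-stage SVI at whose solutions no agent can gain more than the factor $(1+\sqrt J)^2/(4\sqrt J)\sim\sqrt J/4$, for arbitrary distributions and asymmetric costs. With finitely many scenarios it is solvable in polynomial time. When agents may have initial stocks and production limits, the threshold $\sqrt J/4$ is asymptotically exact, including the constant. At $(1-\epsilon)\sqrt J/4$, approximate pure equilibria can fail to exist, and it is NP-hard to distinguish games that have none from games that have an exact one.

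## 1. Introduction

This paper concerns a market in which $J$ agents first produce a homogeneous commodity and then, once a random state is revealed, compete in quantities subject to what they hold. If production is hidden from rivals, the appropriate solution is an *open-loop* equilibrium. If it is observed, each agent anticipates that its production changes what the others supply. The appropriate solution is then a *subgame-perfect equilibrium* (SPE), also called a closed-loop equilibrium. We ask how close a tractable equilibrium model can come to subgame perfection.

The open-loop problem is well understood. Rockafellar and Wets [16] developed the framework of multistage SVIs, and Rockafellar and Sun [15] solved monotone ones by progressive hedging. Discretization and sample average approximation (SAA) were analyzed in [2, 3]. Jiang, Shi, Wang and Chen [11], whose paper is our starting point, wrote the production and supply game as a monotone two-stage stochastic complementarity problem (SCP), proved convergence of a regularized SAA method, and applied it to the crude oil market. Their optimality conditions hold the rivals' supply functions fixed, so their solution is open-loop.

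Less is known in the closed-loop case, where profits are not concave in production. The commitment value of capacity is classical; see Dixit [5]. Gabszewicz and Poddar [7] and Grimm and Zoettl [9] proved existence results for symmetric firms. Murphy and Smeers [14] studied an asymmetric duopoly, in which a pure equilibrium can fail to exist. Wogrin et al. [18] compared the two solution concepts under conjectured price responses. On the computational side, Carvalho et al. [1] proved $\Sigma_2^p$-hardness for games among general bilevel programs with separate followers, and Hajiaghayi and Mahdavi [10] found complexity thresholds for one-stage Cournot games with nonlinear demand. Approximate SPEs have been studied in facility location [13]. We know of no earlier worst-case approximation guarantee or hardness theorem for the closed-loop Cournot game with linear demand.

Throughout, let
$$f(t)=\frac{(1+t)^2}{4t},\qquad t>0 .$$
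An $\alpha$-SPE is a pure profile, followed by exact equilibrium play in every supply subgame, from which no agent can increase its expected profit by more than the factor $\alpha$. Our results are the following.

- We give a monotone two-stage SCP that is always solvable and whose solutions are $f(\sqrt J)$-SPEs (Theorems 3.1 and 4.1). The exact worst-case factor for the SCP of [11] is $f(J)$.
- There are games with two scenarios that have no $(1-O(J^{-1/12}))\sqrt J/4$-SPE (Theorem 5.1). Hence no model that outputs pure strategies, tractable or not, has an asymptotically better guarantee.
- For fixed $\epsilon>0$, it is NP-hard to distinguish games with an exact pure SPE from games with no $(1-\epsilon)\sqrt J/4$-SPE (Theorem 5.2).
- These two lower bounds use initial stocks and production limits. Without them, deciding whether an exact pure SPE exists is still NP-hard, and the best factor has order at least $J^{1/3}$ (section 5.3).

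Section 2 sets up the game. The new SCP is introduced in section 3 and its guarantee is proved in section 4. Section 5 contains the lower bounds, and section 6 concludes. Two longer proofs are placed in the Appendix.

## 2. Two-stage stochastic Cournot-Nash game with observed production

Agent $j\in\mathcal J=\{1,\dots,J\}$ has an initial stock $s_j\ge0$ and a production limit $b_j\in[0,\infty]$. It produces $x_j\in X_j=\{t\in\mathbb R:0\le t\le b_j\}$ at the cost
$$K_j(x_j)=\tfrac12c_jx_j^2+a_jx_j,\qquad c_j\ge0,\quad a_j>0 .$$
Write $X=\prod_jX_j$, $C=\operatorname{diag}(c_1,\dots,c_J)$ and $k=s+x$.

All agents then observe $k$ and a random vector $\xi$. Agent $j$ supplies $y_j\in[0,k_j]$ and receives the revenue $u_jy_j$, where
$$u_j=p_j(\xi)-\gamma(\xi)T,\qquad T=\sum_{i}y_i .$$
Here $p_j(\xi)$ is the price intercept net of agent $j$'s unit supply cost.

**Assumption 2.1.** The function $\gamma$ is measurable and positive, and $p=(p_1,\dots,p_J)$ is integrable.

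We call the game *stock-free* if $s_j=0$ and $b_j=\infty$ for all $j$. The production and supply model of [11] is the stock-free game with all $c_j>0$. Capacity investment models are included by treating load periods as scenarios. We write $t^+=\max\{t,0\}$, denote the vector of ones by $e$, and usually suppress $\xi$.

### 2.1. The supply subgame

Revenue is strictly concave in an agent's own supply. Hence $y$ is a Nash equilibrium of the subgame $(k,\xi)$ if and only if
$$y_j=\min\{k_j,(u_j/\gamma)^+\},\qquad j\in\mathcal J. \tag{2.1}$$
Summing gives
$$T=\sum_i\min\{k_i,(p_i/\gamma-T)^+\}. \tag{2.2}$$
The right side is continuous and nonincreasing in $T$. So the equilibrium is unique and depends continuously on $(k,p/\gamma)$. Its Karush-Kuhn-Tucker conditions are
$$0\le y\ \perp\ \gamma(ee^T+I)y+\lambda-p\ge0,\qquad 0\le\lambda\ \perp\ k-y\ge0. \tag{2.3}$$
If $k_j>0$, then $\lambda_j=(u_j-\gamma k_j)^+$. If $k_j=0$, any $\lambda_j\ge u_j^+$ is allowed.

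**Lemma 2.1.** *Fix $\xi$.*

*(i) The equilibrium total $T$ is nondecreasing in $k$.*

*(ii) If $k_j$ alone is changed to $k_j'$, the new equilibrium satisfies $u_j'-u_j=-\tau\gamma(y_j'-y_j)$ for some $\tau\in[1/J,1]$.*

*(iii) The revenue $u_jy_j$ is nondecreasing in $k_j$, with Lipschitz constant $p_j^+$.*

*Proof.* Part (i) follows from (2.2). The same equation gives
$$y_j=T-\sum_{i\ne j}\min\{k_i,(p_i/\gamma-T)^+\}.$$
The right side is piecewise linear in $T$ with slopes in $[1,J]$, which proves (ii).

For (iii), let $k_j'>k_j$, so that $y_j'\ge y_j$. If $y_j'=y_j$, the revenue is unchanged. Otherwise $y_j<y_j'\le u_j'/\gamma\le u_j/\gamma$, so $y_j=k_j$ and $y_j'-y_j\le k_j'-k_j$. Moreover,
$$u_j'y_j'-u_jy_j=(u_j'-\tau\gamma y_j)(y_j'-y_j),$$
and the first factor lies in $[0,p_j]$. $\square$

### 2.2. Subgame-perfect and open-loop equilibria

With $y$ and $u$ evaluated at the equilibrium of the subgame $(s+x,\xi)$, the expected profit of agent $j$ is
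$$W_j(x)=\mathbb E[u_jy_j]-K_j(x_j).$$

**Definition 2.1.** For $\alpha\ge1$, a vector $x\in X$ is an *$\alpha$-SPE* if
$$W_j(x_j',x_{-j})\le\alpha W_j(x)\qquad\text{for all }j\in\mathcal J,\ x_j'\in X_j .$$
A pure SPE is a $1$-SPE.

Taking $x_j'=0$ shows that all profits at an $\alpha$-SPE are nonnegative. Thus an $\alpha$-SPE is also an $\alpha'$-SPE for every $\alpha'\ge\alpha$.

The open-loop SCP of [11] combines (2.3), for almost every $\xi$, with
$$0\in Cx+a-\mathbb E[\lambda]+\mathcal N_X(x), \tag{2.4}$$
where $\mathcal N_X$ is the normal cone. The familiar advantage of a Stackelberg leader shows how far its solution can be from an SPE.

**Example 2.1.** Take a deterministic stock-free game with $\gamma=1$ and $C=0$. Let $a_1=J$, let $a_j=\epsilon\le1/2$ for $j\ge2$, and let $p_j=J+1+a_j$. Then $x=y=e$ and $\lambda=a$ solve (2.3)-(2.4), and every profit equals $1$.

Suppose agent 1 produces $t=(J+1)/2$ instead. By (2.2), $T\le(t+J^2-1)/J+\epsilon$. Hence agent 1 sells all of $t$ and earns
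$$t(J+1-T)\ge f(J)-\epsilon t .$$

## 3. Structure of the modified two-stage SCP

Fix $\sigma\in(0,1]$. We add a second-stage variable $\pi(\xi)\in\mathbb R^J$ and consider
$$0\in Cx+a-\mathbb E[\pi]+\mathcal N_X(x), \tag{3.1}$$
together with, for almost every $\xi$ and with $k=s+x$,
$$
\begin{aligned}
0&\le y&&\perp\quad \gamma(ee^T+I)y+\lambda-p&&\ge0,\\
0&\le \lambda&&\perp\quad (1-\sigma)\gamma y+\lambda-\pi&&\ge0,\\
0&\le \pi&&\perp\quad (1+\sigma)\gamma k-2\gamma y-\lambda+\pi&&\ge0 .
\end{aligned}\tag{3.2}
$$
The second-stage variables are required to be measurable, and $\pi$ integrable. We call this problem SCP$(\sigma)$. Although the constraint $y\le k$ does not appear in it, its second stage describes the true supply subgame.

**Proposition 3.1.** *For $k\ge0$, a triple $(y,\lambda,\pi)$ solves (3.2) if and only if $(y,\lambda)$ solves (2.3) and*
$$\pi=\big(\lambda+2\gamma y-(1+\sigma)\gamma k\big)^+ . \tag{3.3}$$

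*Proof.* The last line of (3.2) is equivalent to (3.3), and the first line is shared with (2.3).

Suppose (3.2) holds. Adding its last two inequalities gives $(1+\sigma)\gamma(k-y)\ge0$. If $\lambda_j>0$, then $\pi_j=\lambda_j+(1-\sigma)\gamma y_j>0$. Both inequalities are then tight in component $j$, so $y_j=k_j$. This proves (2.3).

Conversely, assume (2.3) and (3.3). Since $y\le k$, we have $\pi\le\lambda+(1-\sigma)\gamma y$. Equality holds in component $j$ if $y_j=k_j$, and in particular if $\lambda_j>0$. This is the middle line of (3.2). $\square$

For $\sigma=1$ the middle line gives $\pi=\lambda$, so SCP$(1)$ is the open-loop problem. In general, an agent that sells all of $k_j>0$ values a further unit at $\pi_j=u_j-\sigma\gamma k_j$. This is a conjectured price response in the sense of [18], applied to production only. The new feature of (3.3) is that idle units also receive a positive value, which falls linearly to zero as the idle amount grows. The rate of this fall is chosen to complete the square in the next proof.

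**Proposition 3.2.** *Multiply the last two right-hand expressions in (3.2) by $1/((1+\sigma)\gamma)$. Then, for each $\xi$, the affine map of $(x,y,\lambda,\pi)$ formed by $Cx+a-\pi$ and the three right-hand expressions is monotone. Moreover, solutions of (3.2) for two vectors $k$ and $\hat k$ satisfy*
$$(\pi-\hat\pi)^T(k-\hat k)\le0. \tag{3.4}$$

*Proof.* Pair the linear parts of the three scaled expressions with $(y,\lambda,\pi)$. Expanding gives $\pi^Tx+\Phi(y,\lambda,\pi)$, where
$$\Phi(y,\lambda,\pi)=\gamma(e^Ty)^2+\frac{\sigma\gamma}{1+\sigma}\|y\|^2+\frac{\|\gamma y+\lambda-\pi\|^2}{(1+\sigma)\gamma}\ge0 .$$
The first-stage expression contributes $x^TCx-x^T\pi$. The total is $x^TCx+\Phi\ge0$, which proves monotonicity.

For two solutions of (3.2), complementarity makes the inner product of the differences of the two sides nonpositive. That is,
$$(\pi-\hat\pi)^T(k-\hat k)+\Phi(y-\hat y,\lambda-\hat\lambda,\pi-\hat\pi)\le0,$$
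and (3.4) follows. $\square$

Let $\bar\pi(x,\xi)$ be the value of (3.3) at the least multiplier $\lambda=(u-\gamma k)^+$. For this multiplier $\lambda+\gamma y=u^+$, and therefore
$$0\le\bar\pi_j=\big(u_j^++\gamma y_j-(1+\sigma)\gamma k_j\big)^+\le(p_j-\sigma\gamma k_j)^+ . \tag{3.5}$$
Another solution can have $\pi_j\ne\bar\pi_j$ only if $k_j=0$. In that case $x_j=0$, and lowering $\pi_j$ to $\bar\pi_j$ preserves (3.1). Hence the first-stage solutions of SCP$(\sigma)$ are exactly the solutions of
$$0\in F(x)+\mathcal N_X(x),\qquad F(x)=Cx+a-\mathbb E[\bar\pi(x,\xi)]. \tag{3.6}$$

**Theorem 3.1.** *SCP$(\sigma)$ has a solution. If $\xi$ has finitely many scenarios, and $\sigma$ and the data are rational, an exact solution can be computed in polynomial time.*

*Proof.* By (3.5) and dominated convergence, $F$ is continuous, and there is $L>0$ with $\mathbb E(p_j-\sigma\gamma L)^+<a_j$ for all $j$. A variational inequality with a continuous map on a nonempty compact convex set is solvable [6, Corollary 2.2.5]. Apply this to $F$ on $X\cap[0,L]^J$. Since $F_j(x)>0$ whenever $x_j=L$, the solution has all $x_j<L$. It therefore solves (3.6).

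With finitely many scenarios, scale the rows as in Proposition 3.2, weight them by the scenario probabilities, and introduce multipliers for the finite limits $b_j$. These multipliers add a skew-symmetric block. We obtain a solvable problem $0\le z\perp Hz+h\ge0$ with $z^THz\ge0$ for all $z$. Its solutions are the minimizers of the convex quadratic program
$$\min\{z^T(Hz+h):z\ge0,\ Hz+h\ge0\},$$
whose optimal value is zero. Rational convex quadratic programs can be solved exactly in polynomial time [12]. $\square$

By Proposition 3.2, the progressive hedging method of [15] also applies when there are finitely many scenarios. For general distributions, the standard monotonicity argument gives a rate for SAA.

**Proposition 3.3.** *Suppose $\bar c=\min_jc_j>0$ and $\mathbb E\|p\|^2<\infty$. Then the first-stage solution $x^*$ is unique, as is the solution $x^\nu$ based on $\nu$ independent samples, and*
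$$\mathbb E\|x^\nu-x^*\|^2\le\frac{\mathbb E\|p\|^2}{\bar c^{\,2}\nu}.$$

*Proof.* By (3.4), both $F$ and its sample version $F_\nu$ are strongly monotone with modulus $\bar c$. This gives uniqueness. Together with the two variational inequalities, it also gives
$$\bar c\,\|x^\nu-x^*\|^2\le(F(x^*)-F_\nu(x^*))^T(x^\nu-x^*).$$
Finally, $\mathbb E\|F(x^*)-F_\nu(x^*)\|^2\le\mathbb E\|p\|^2/\nu$ by (3.5). $\square$

## 4. Approximation analysis

We first bound the gain from a deviation in a single scenario, charging the agent $\pi_j$ for each unit it holds. We then take expectations. Put
$$\alpha(\sigma)=\max\{f(\sigma),f(J\sigma)\}\ge1 .$$

**Lemma 4.1.** *Let $(y,\lambda,\pi)$ solve (3.2). Replace $k_j$ by any $k_j'\ge0$, and let $y_j'$ and $u_j'$ belong to the equilibrium of the new subgame. Then*
$$u_j'y_j'-\pi_jk_j'\le\alpha(\sigma)\,(u_jy_j-\pi_jk_j).$$

*Proof.* Dividing $p$, $\lambda$ and $\pi$ by $\gamma$, we may assume $\gamma=1$. We drop the index $j$. Since $\pi\ge0$ and $k'\ge y'$, the left side is at most $(u'-\pi)y'$. By Lemma 2.1, $u'=u-\tau(y'-y)$ with $\tau\in[1/J,1]$.

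**Case 1: $y=0$.** Here $\lambda\ge u$. If $k=0$, then $\pi=\lambda$. If $k>0$, then $\pi=\lambda=0$. In both situations $\pi k=0$ and $u'\le u\le\pi$. The right side is zero and the left side is nonpositive.

**Case 2: $y=k>0$.** Here $\lambda=u-y$ and $\pi=u-\sigma y$, so $uy-\pi k=\sigma y^2$. Also
$$(u'-\pi)y'=\big((\sigma+\tau)y-\tau y'\big)y'\le\frac{(\sigma+\tau)^2}{4\tau}y^2=f(\sigma/\tau)\,\sigma y^2 .$$
Since $f$ is convex and $\sigma/\tau\in[\sigma,J\sigma]$, we have $f(\sigma/\tau)\le\alpha(\sigma)$.

**Case 3: $0<y<k$.** Here $\lambda=0$ and $u=y$. If $y'>y$, then $u'<u<y'$, contrary to (2.1). So $y'\le y$ and $u'\le2y-y'$, which gives
$$(u'-\pi)y'\le(2y-\pi-y')y'\le(y-\pi/2)^2 .$$
If $\pi=0$, this bound equals $uy-\pi k$. Otherwise $\pi=2y-(1+\sigma)k$, and
$$(y-\pi/2)^2=f(\sigma)\,\sigma k^2,\qquad uy-\pi k=(k-y)^2+\sigma k^2 .$$
The claim follows. $\square$

**Theorem 4.1.** *The first-stage part of every solution of SCP$(\sigma)$ is an $\alpha(\sigma)$-SPE. In particular, the choice $\sigma=J^{-1/2}$ shows that every game has an $\alpha$-SPE with*
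$$\alpha=f(\sqrt J)=\frac{\sqrt J}{4}+\frac12+\frac1{4\sqrt J}.$$
*For finitely many scenarios and rational data, a $(1+\epsilon)f(\sqrt J)$-SPE can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* Fix $j$. By (3.1) and convexity of $K_j$, the point $x_j$ maximizes $\mathbb E[\pi_j](s_j+t)-K_j(t)$ over $t\in X_j$. Let $\Psi$ be the maximum value. Taking $t=0$ shows that $\Psi\ge0$, and by definition
$$W_j(x)=\mathbb E[u_jy_j-\pi_jk_j]+\Psi .$$
For $x_j'\in X_j$ and $k_j'=s_j+x_j'$, Lemma 4.1 gives
$$W_j(x_j',x_{-j})\le\mathbb E[u_j'y_j'-\pi_jk_j']+\Psi\le\alpha(\sigma)\,\mathbb E[u_jy_j-\pi_jk_j]+\Psi\le\alpha(\sigma)W_j(x).$$
Since $f(t)=f(1/t)$, we have $\alpha(J^{-1/2})=f(\sqrt J)$, and a solution exists by Theorem 3.1.

For the last assertion, choose a rational $\sigma\le1$ within a factor $1+\epsilon$ of $J^{-1/2}$. Apply Theorem 3.1 and the inequality $f(rt)\le\max\{r,1/r\}f(t)$. $\square$

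For $\sigma=1$, the theorem and Example 2.1 show that the worst-case factor of the open-loop model is exactly $f(J)$. Table 4.1 compares the two guarantees.

| $J$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Open-loop SCP | 1.125 | 1.334 | 1.800 | 3.025 | 25.503 |
| SCP$(J^{-1/2})$ | 1.031 | 1.078 | 1.171 | 1.370 | 3.025 |

*Table 4.1. Bounds on the factor gained by a deviating agent, rounded up.*

## 5. Nonexistence and computational hardness

An $\alpha$-SPE with large $\alpha$ leaves every agent considerable freedom. A lower bound must therefore control the price without controlling individual production. We first reduce the task to a class of one-stage games, and then control the price with two groups of competing producers.

### 5.1. Games with kinked prices

For an integer $M\ge2$, let $\psi(d)=\max\{d,d/M\}$. A *kinked game* has a finite set $N$ of producers with outputs $x_j\in[0,B]$, and markets $\ell=1,\dots,\nu$. Market $\ell$ has participants $N_\ell\subseteq N$, a level $Q_\ell\ge0$ and a weight $\mu_\ell>0$. Every producer participates in some market.

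Write $x(S)=\sum_{j\in S}x_j$. Producer $j$ has a constant $\delta_j\in\mathbb R$ and the payoff $x_jr_j(x)$, where its *margin* is
$$r_j(x)=\delta_j+\sum_{\ell:\,j\in N_\ell}\mu_\ell\,\psi\big(Q_\ell-x(N_\ell)\big).$$
An *$\alpha$-equilibrium* is defined by the inequality in Definition 2.1. At such a point, $x_j>0$ implies $r_j(x)\ge0$.

**Lemma 5.1.** *Every kinked game is the first stage of a game of section 2 with $\nu$ scenarios and $M-1$ additional agents, who have no production choice. The latter game can be constructed in time polynomial in $M$ and the size of the kinked game.*

*Proof.* Let $D=|N|B+\max_\ell Q_\ell$. The additional agents, called *stockholders*, have $s_j=D$ and $b_j=0$. Producers have $s_j=0$, $b_j=B$ and $c_j=0$. Choose $\Lambda\ge B+D$ so large that, for every producer,
$$a_j:=\Lambda\sum_{\ell:\,j\in N_\ell}\mu_\ell-\delta_j>0 .$$
Scenario $\ell$ has probability $1/\nu$ and $\gamma=\nu\mu_\ell$. With $T_\ell=Q_\ell+(M-1)D$, let $p_j/\gamma$ equal $T_\ell+D$ for stockholders, $T_\ell+\Lambda$ for $j\in N_\ell$, and $0$ for the other producers.

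Put $d=Q_\ell-x(N_\ell)$, so $|d|\le D$. We claim that $T=T_\ell-\psi(d)$ solves (2.2). At this value, each $j\in N_\ell$ has $u_j/\gamma=\Lambda+\psi(d)\ge B$ and supplies $x_j$. The other producers supply nothing. Each stockholder supplies $D$ if $d\ge0$, and $D+d/M$ if $d<0$. The supplies sum to $T_\ell-d$ in the first case and to $T_\ell-d/M$ in the second, which proves the claim.

Scenario $\ell$ thus contributes $\mu_\ell(\Lambda+\psi(d))x_j$ to the expected revenue of $j\in N_\ell$. Hence $W_j(x)=x_jr_j(x)$. $\square$

Stockholders satisfy Definition 2.1 trivially. The $\alpha$-SPEs of this game are therefore the $\alpha$-equilibria of the kinked game.

### 5.2. Sharpness of the threshold

For an integer $R\ge4000$, set
$$M=R^{12},\qquad n=R^{11},\qquad \mu=R^{-5},\qquad \beta_R=\Big(1-\frac{2000}{R}\Big)\frac{R^6}{4}. \tag{5.1}$$
A *trap of level $Q$* is the following kinked game, with any $B\ge2M$.

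- The producers are a leader $A$, with $\delta_A=1$, and two groups $G_1$ and $G_2$ of $n$ producers each, with $\delta_j=0$.
- Market 1 has level $Q$ and weight $1$, and contains all producers.
- Market 2 has level $Q$ and weight $\mu$, and contains $A$ and $G_2$.

Competition within the groups holds both markets close to their kinks. There the leader gains either by withholding or by expanding.

**Lemma 5.2.** *A trap of level $Q\in[3R^9,9R^9]$ has no $\beta_R$-equilibrium.*

*Proof.* Suppose $x$ is one, and write $\alpha=\beta_R$. Note that $\alpha\le R^6$ and $\alpha/n\le\mu$. Let
$$d_2=Q-x_A-x(G_2),\qquad d_1=d_2-x(G_1).$$

*Step 1: $0\le d_1\le d_2$.* Suppose $d_1<0$. The margin of $G_1$ is negative, so $x(G_1)=0$ and $d_2=d_1$. The margin of $G_2$ is then negative too, so $x(G_2)=0$ and $x_A>Q$. The leader's margin $1-(1+\mu)(x_A-Q)/M$ must lie in $[0,1]$. Hence its payoff is at most $Q+M\le2M$. Producing $Q/2$ would give it more than $Q^2/4\ge\frac94R^{18}>2M\alpha$, a contradiction.

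*Step 2: $d_1\le4\mu d_2$.* Some member of $G_1$ produces at most $d_2/n$ and earns at most $d_1d_2/n$. Raising its output by $d_1/2$ would give it at least $d_1^2/4$. Thus $d_1^2/4\le\alpha d_1d_2/n\le\mu d_1d_2$.

*Step 3: $d_2\le40\mu Q$.* Some member of $G_2$ produces at most $Q/n$, at the margin $d_1+\mu d_2\le5\mu d_2$. If it raised its output by $d_2/2$, its margin would be at least
$$-\frac{d_2}{2M}+\frac{\mu d_2}{2}\ge\frac{\mu d_2}{4}.$$
Hence $\mu d_2^2/8\le5\alpha\mu d_2Q/n$, which gives the claim. Consequently
$$g:=d_1+\mu d_2\le200\mu^2Q\le1800/R .$$

*Step 4: the leader deviates.* The leader earns $x_A(1+g)$. If $x_A\ge R^6$, halving its output gives at least $x_A^2/4\ge x_AR^6/4$. If $x_A<R^6$, raising its output by $M/2$ leaves a margin of at least $(1-\mu)/2$, and gives at least $(1-\mu)R^{12}/4$. In either case
$$\alpha\ge\frac{1-\mu}{1+g}\cdot\frac{R^6}{4}>\beta_R,$$
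a contradiction. $\square$

**Theorem 5.1.** *There is a constant $C_0$ such that, for all sufficiently large $J$, some game with $J$ agents and two scenarios has no $(1-C_0J^{-1/12})\sqrt J/4$-SPE. Hence the best factor that can be guaranteed for all $J$-agent games is $(1+o(1))\sqrt J/4$.*

*Proof.* Let $R$ be the largest integer with $R^{12}+2R^{11}\le J$. Lemmas 5.1 and 5.2 give a game with $R^{12}+2R^{11}$ agents and no $\beta_R$-SPE. Add agents with $p_j=0$, who never supply, until there are $J$. Since $R^6=(1-O(1/R))\sqrt J$, the first assertion follows. The second follows from Theorem 4.1. $\square$

The same threshold governs computation. The general device of turning a nonexistence example into a hardness result is known; see [4] for weighted congestion games. Here all gadgets share the same stockholders, which preserves the constant $1/4$.

**Theorem 5.2.** *Fix $\epsilon\in(0,1/2]$. For games with finitely many scenarios and rational data, it is NP-hard to distinguish those with an exact pure SPE from those with no $(1-\epsilon)\sqrt J/4$-SPE.*

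The reduction is given in the Appendix.

### 5.3. Stock-free games

For exact equilibria, stocks and limits can be simulated. The following is also proved in the Appendix.

**Corollary 5.1.** *It is NP-hard to decide whether a stock-free game with linear production costs has a pure SPE.*

For approximate equilibria we obtain a weaker bound than Theorem 5.1. It rules out any constant factor in the model of [11], even without uncertainty.

**Proposition 5.1.** *If $\alpha\ge1$ and $J-1\ge204\alpha^3$, some deterministic stock-free game with $J$ agents and all $a_j,c_j>0$ has no $\alpha$-SPE.*

*Proof.* We first allow zero cost coefficients. Let $\gamma=1$ and $Q=17\alpha^2$. Agent 1 has $p_1=3Q$ and cost $(2Q-1)x_1$. Each $j\ge2$ has $p_j=Q$ and cost $2x_j^2$. Suppose $x$ is an $\alpha$-SPE, and put $u=Q-T$. Agent 1 nets $1+u$ on each unit that it produces and sells.

Suppose $u\le0$. Nonnegativity of profits forces $x_j=0$ for $j\ge2$, so $y_1=Q-u$. Then $0\le W_1\le(1+u)(Q-u)$, which gives $u\ge-1$ and $W_1\le2Q$. Producing $Q/2$ would yield more than $Q^2/4>2\alpha Q$. Hence $u>0$.

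Nonnegativity of profits now gives $x_j\le u/2$ for $j\ge2$. Also $y_1<Q<u_1$. By (2.1), every agent sells all it produces. Some $j\ge2$ produces at most $Q/(J-1)$ and earns at most $uQ/(J-1)$. If it produced $u/6$, Lemma 2.1 would give $u_j'\ge5u/6$, so it would sell everything and earn at least $u^2/12$. Therefore $u\le12\alpha Q/(J-1)\le1$ and $W_1\le2x_1$.

By halving its production, agent 1 would earn at least $x_1^2/4$. Thus $x_1\le8\alpha$ and $W_1\le16\alpha$. By producing $Q$, it would reduce all other supplies to zero and earn $Q>16\alpha^2$. This is a contradiction.

Finally, add $\epsilon(x_j+x_j^2)$ to each cost. Revenues are bounded, so all $\alpha$-SPEs of the perturbed games lie in a fixed compact set. If they existed for a sequence $\epsilon\downarrow0$, a limit point would be an $\alpha$-SPE of the unperturbed game. Hence none exists for small $\epsilon$. $\square$

## 6. Conclusion

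One additional block of complementarity conditions improves the worst-case factor of the two-stage SVI model from $f(J)$ to $f(\sqrt J)$. The modified model keeps monotonicity, polynomial-time solvability and convergence of SAA. For games with stocks and production limits, its guarantee is asymptotically optimal, and $\sqrt J/4$ is the threshold for both existence and efficient computation. For stock-free games the optimal order lies between $J^{1/3}$ and $J^{1/2}$, and we have not determined it.

## Appendix

**Proof of Theorem 5.2.** We reduce from Set Splitting, which is NP-complete [8, problem SP4]. Given a finite set $U$ and a nonempty family $\mathcal S$ of subsets of size at most three, one must decide whether $U$ has a partition $(U_1,U_2)$ such that every $S\in\mathcal S$ meets both parts.

Let $L=|U|+|\mathcal S|$ and $R=\lceil(2000+3L)/\epsilon\rceil$. Use (5.1), and put
$$B=2R^{13},\qquad q=R^9,\qquad\rho=R^4,\qquad\eta=\frac1{R^8+R^4+1}.$$
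Then $(1-\eta)/M+\eta=\rho^{-2}$ and $R/2\le\eta q\le R$. We construct a kinked game.

*Element gadgets.* For each $i\in U$, introduce producers $V_i$ and $\bar V_i$, with outputs $v_i$ and $w_i$ and constants
$$\delta_{V_i}=q/\rho+9\eta q/8,\qquad\delta_{\bar V_i}=\eta q .$$
Add a market $\{V_i\}$ of level $q$ and weight $1-\eta$, and a market $\{V_i,\bar V_i\}$ of level $0$ and weight $M\eta$. In isolation, and without the index $i$, the two payoffs are
$$v\Big(z(w)+\max\Big\{q-v,\frac{q-v}{\rho^2}\Big\}\Big)\qquad\text{and}\qquad\eta w(q-v-w), \tag{A.1}$$
where $z(w)=q/\rho+\eta(q/8-w)$.

The first payoff is the maximum of two concave parabolas in $v$, with vertices at $(q+z)/2$ and $(q+\rho^2z)/2$. The height of the second minus that of the first is
$$\tfrac14(\rho^2-1)(z^2-q^2/\rho^2). \tag{A.2}$$
All three parabolas in (A.1) have leading coefficient at most $-\eta$. We define two boxes of outputs.

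- The *high box* is $|v-v^{\rm h}|\le1$, $w=0$, where $v^{\rm h}=(q+\rho^2z(0))/2\in[R^{13}/2,R^{13}]$. Since $z(0)\ge q/\rho+1$, the difference (A.2) is at least $1$, and $v^{\rm h}$ is the best response of $V$. The margin of $\bar V$ is at most $-\eta$ at every output of its own.

- The *low box* is $|v-v^{\rm l}|\le1$, $|w-w^{\rm l}|\le1$, where $(v^{\rm l},w^{\rm l})$ solves $v=(q+z(w))/2$ and $w=(q-v)/2$. This gives $(4-\eta)w^{\rm l}=q-q/\rho-\eta q/8$, so $w^{\rm l}\in[0.24q,0.26q]$ and $v^{\rm l}\in[0.48q,0.52q]$. On this box $0<z(w)\le q/\rho-1$, so (A.2) is at most $-1$. The best responses are $(q+z(w))/2$ and $(q-v)/2$. They lie within $1/2$ of $v^{\rm l}$ and $w^{\rm l}$, respectively.

It follows that $V$ in either box, and $\bar V$ in the low box, have this property for the payoffs (A.1):

$(*)$ If the partner's output lies in its interval, then the best response lies in the producer's own interval, and every output outside that interval is worse by at least $\eta/4$.

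*Set gadgets.* For each $S\in\mathcal S$, add two traps with new producers, and multiply their market weights by a small number $\omega>0$.

- The first has level $9q$ and $\delta_A=\omega$. The producers $V_i$, $i\in S$, also participate in both of its markets.
- The second has level $9q/\rho$ and $\delta_A=\omega/\rho$. The producers $\bar V_i$, $i\in S$, also participate in both of its markets.

The function $\psi$ is positively homogeneous. So the second gadget becomes a trap of level $9q$ when outputs are multiplied by $\rho$ and payoffs are rescaled.

In every trap market the argument of $\psi$ has absolute value at most $(2n+4)B$. Choose
$$\omega=\frac{\eta}{20|\mathcal S|(2n+4)B^2}.$$
Then the traps together change the margin of any $V_i$ or $\bar V_i$ by at most $\eta/(10B)$, and its payoff by at most $\eta/10$.

*An approximate equilibrium gives a splitting.* Let $x$ be a $\beta_R$-equilibrium, and put $U_1=\{i:w_i>0\}$. For $i\in U_1$, the margin of $\bar V_i$ is nonnegative, so $v_i\le q+1\le2q$.

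If $S\subseteq U_1$, the new producers of its first gadget play a trap of level $9q-\sum_{i\in S}v_i\in[3q,9q]$. If $S\cap U_1=\emptyset$, those of its second gadget play a rescaled trap of level $9q$. Both cases contradict Lemma 5.2. Hence $(U_1,U\setminus U_1)$ is a splitting.

*A splitting gives an exact equilibrium.* Restrict the pairs in $U_1$ to their low boxes and the pairs in $U_2$ to their high boxes. Fix the outputs of all leaders and group members at zero.

Each first gadget contains an output $v_i>9q+M$, and each second gadget contains an output $w_i>(9q+M)/\rho$. Thus every leader and group member has a negative margin at every output of its own, and zero is optimal for it. Zero is also optimal for $\bar V_i$ with $i\in U_2$, whose margin is at most $-\eta+\eta/(10B)<0$.

On the product of the boxes, every trap market lies on the negative branch of $\psi$, and each $v_i$ stays on one side of $q$. Each remaining payoff is therefore a concave quadratic in its owner's output. A continuous game with compact convex strategy sets, in which each payoff is concave in the player's own strategy, has a Nash equilibrium [17, Theorem 1]. Take an equilibrium of the restricted game. By $(*)$ and $2\eta/10<\eta/4$, no producer gains by leaving its interval. So it is an exact equilibrium of the whole kinked game.

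*Size.* Lemma 5.1 produces, in polynomial time, a game with
$$J=M-1+2|U|+2|\mathcal S|(2n+1)\le R^{12}(1+6L/R)$$
agents. By the choice of $R$,
$$(1-\epsilon)\frac{\sqrt J}{4}\le\Big(1-\epsilon+\frac{3L}{R}\Big)\frac{R^6}{4}\le\beta_R .$$
This game has a pure SPE if a splitting exists, and no $(1-\epsilon)\sqrt J/4$-SPE otherwise. $\square$

**Proof of Corollary 5.1.** We modify the game just constructed without changing whether it has a pure SPE.

First remove the producers' limits. Each producer has a negative margin when it produces $B$ and the others produce nothing. For the trap producers this follows from $B>9q+M$. For $V_i$ and $\bar V_i$ it follows from (A.1) and the bound $\eta/(10B)$ on the trap terms. In each scenario, revenue per unit produced is
$$u_j^+\min\{1,\,u_j^+/(\gamma x_j)\},$$
which is nonincreasing in $k$ by Lemma 2.1(i). Hence every output $x_j\ge B$ gives a negative profit, whatever the other producers do. Removing the limits does not change the pure SPEs.

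Next replace each stockholder $i$ by a stock-free agent with the same $p_i$, and add an agent $0$ with $p_0=0$ in the old scenarios. We also add scenarios. The weight of a scenario, meaning its probability times $\gamma$, can be set freely by scaling $(p,\gamma)$. We keep the old weights unchanged. Agents not named in a new scenario have $p_j=0$ there.

- One new scenario has weight $1$ and $p_0/\gamma=4D$. Set $a_0=D/2$.
- For each former stockholder $i$, one new scenario has weight $\kappa$ and $p_i/\gamma=p_0/\gamma=3D$. Set $a_i=\kappa D/4$.

Choose $\kappa$ so that $\kappa D/4$ exceeds the Lipschitz constant, given by Lemma 2.1(iii), of each former stockholder's expected revenue from the old scenarios.

On $[0,3D/2]$, the revenue of agent $0$ in its own scenario has slope at least $D$, and its other revenues are nondecreasing. So all its best responses are at least $3D/2$. A best response exists because its revenue is bounded and $a_0>0$. For $x_0\ge3D/2$, its production does not restrict its supply in the shared scenarios, and does not affect any other agent.

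For such $x_0$, agent $i$ receives from its new scenario $\kappa x_i(3D-x_i)/2$ if $x_i\le D$, and $\kappa D^2$ otherwise. Net of production cost, this has slope at least $\kappa D/4$ below $D$ and slope $-\kappa D/4$ above $D$. By the choice of $\kappa$, the unique best response of agent $i$ is $x_i=D$.

Thus every pure SPE of the new game reproduces the stocks $D$ and restricts to a pure SPE of the old game. Conversely, every pure SPE of the old game extends to the new one, by taking $x_i=D$ and any best response of agent $0$. $\square$
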